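# Limits to Globalizing Gauss-Newton Iterations in Dual Space for Quadratically Penalized Nonlinear Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-space solvers for quadratically penalized least-squares problems, such as PSAS and RPCG, return at each outer iteration a point of the form $x_b+BH_k^T\lambda$. Here $x_b$ is the background, $B$ its error covariance and $H_k$ the current Jacobian. This paper proves lower bounds for every sequence of this form that starts at the background, however the multipliers are chosen. The bounds therefore cover all preconditioners, truncation rules and trust-region radii which preserve this form.

Let $\theta$ bound the product of the Lipschitz constant of the Jacobian and the residual norm at the solution, in the covariance-weighted norms. For every $\theta>1$, we construct strongly convex problems with $n$ unknowns, one observation and condition number at most $1+\theta$ on which relative accuracy $\epsilon$ requires $\Omega(\min\{n,\epsilon^{-2}\})$ outer iterations. When $\theta$ is a sufficiently large absolute constant, we construct nonconvex problems with one observation on which the gradient norm stays above a fixed constant for $e^{\Omega(n)}$ iterations, and forever in infinite dimension.

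The threshold $\theta=1$ is sharp. For $\theta<1$, a known Lipschitz constant and exact inner solves, a trust region on the multiplier gives convergence to the global minimizer with asymptotic factor at most $\theta$. No smaller factor can be guaranteed independently of the dimension.

**Keywords:** data assimilation, dual-space minimization, Gauss-Newton methods, globalization, trust-region methods, lower complexity bounds

## 1 Introduction

This paper concerns nonlinear least-squares problems in which $n$ unknowns are fitted to $m$ observations, with a quadratic penalty on the distance to a background state $x_b$. In variational data assimilation, such problems are solved by an outer loop of Gauss-Newton linearizations and an inner loop of conjugate gradients (Courtier, Thépaut and Hollingsworth 1994). When $m\ll n$, the inner loop is cheaper in the space of the $m$ Lagrange multipliers. Both PSAS (Courtier 1997) and RPCG (Gratton and Tshimanga 2009) work in that space.

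Gratton, Gürol and Toint (2013) equip RPCG with a limited-memory preconditioner and a Steihaug-Toint truncation, with the aim of obtaining a globally convergent method. Our comments refer to the technical report version of their paper. Each of its dual algorithms, including the recommended Algorithm 3.2, recovers the next outer iterate as

$$x_{k+1}=x_b+BH_k^T\lambda_{k+1}. \tag{1.1}$$

The preconditioner, the stopping test and the radius only affect the choice of $\lambda_{k+1}$. In particular, the radius in that algorithm limits the distance from the trial point to $x_b$. Classical trust-region theory (Conn, Gould and Toint 2000) requires a region centered at $x_k$, and so does not apply. This leaves open what can be achieved by the best possible choice of multipliers in (1.1).

Known negative results do not answer this question. The instability of Gauss-Newton for large residuals (Dennis and Schnabel 1983) and the examples of Mascarenhas (2014) concern particular rules for computing the step. The oracle lower bounds of Carmon, Duchi, Hinder and Sidford (2020) apply to whole classes of methods. So do those of Yudin and Gasnikov (2026), who allow any point in the span of all Jacobian rows seen so far. These classes contain steepest descent, however, so their bounds cannot exceed its dimension-independent complexity.

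Our purpose is to show that the form (1.1) is itself an obstacle, and to locate where the obstacle appears. Let $\theta$ be the product of the Jacobian's Lipschitz constant and the optimal residual norm, in the scaling of Section 2.1. We prove the following for sequences (1.1) that start at $x_b$.

- For every $\theta>1$, there are strongly convex problems on which all such sequences need $\Omega(\min\{n,\epsilon^{-2}\})$ iterations to reach relative accuracy $\epsilon$. Steepest descent needs $O(\log(1/\epsilon))$. Both constants depend only on $\theta$.
- For a large absolute constant $\theta$, there are nonconvex problems on which all such sequences need exponentially many iterations in $n$ to reach a fixed gradient tolerance. Steepest descent needs a number independent of $n$.
- For $\theta<1$, the best dimension-independent convergence factor is exactly $\theta$, in the sense of Corollary 3.2.

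Gratton and Tshimanga (2009) also describe an augmented RPCG, in dimension $m+1$, which accepts an arbitrary inner starting point. Its iterates may have a component along $x_k-x_b$, and our lower bounds do not apply to it. They show that some such departure from (1.1) is necessary.

The paper is organized as follows. Section 2 defines dual-space sequences and presents the lower bounds, which are the main results. Section 3 gives the matching method for $\theta<1$, and Section 4 lists the questions left open. The exponential bound is proved in the appendix.

## 2 Outer Iterations in Dual Space

### 2.1 Problem Formulation

We consider the minimization of

$$\tfrac12\|x-x_b\|_{B^{-1}}^2+\tfrac12\|\mathcal H(x)-y\|_{R^{-1}}^2,$$

where $B$ and $R$ are symmetric positive definite. Take $B^{-1/2}(x-x_b)$ as the new variable and $R^{-1/2}(\mathcal H-y)$ as the new residual $F$. The problem becomes

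$$\min_x\ f(x)=\tfrac12\|x\|^2+\tfrac12\|F(x)\|^2 . \tag{2.1}$$

The variable belongs to $\mathbb R^n$ or, when this is stated, to $\ell^2$. We assume that the Jacobian $H(x)$ of $F$ is Lipschitz continuous on the whole space, with constant $L>0$ in the operator norm. We say that the problem *has parameter $\theta$* at a stationary point $x_*$ if

$$L\,\|F(x_*)\|\le\theta . \tag{2.2}$$

The change of variables preserves the form (1.1), with $R^{1/2}\lambda$ as the new multiplier. We therefore call $\{x_k\}$ a *dual-space sequence* if

$$x_0=0,\qquad x_{k+1}=H(x_k)^T\lambda_{k+1}\quad\text{for some }\lambda_{k+1}\in\mathbb R^m . \tag{2.3}$$

Nothing is assumed about the multipliers. They may be unbounded, and they may be chosen with complete knowledge of $F$ and $x_*$. If a method can reject trial points, (2.3) describes its accepted iterates.

This freedom is considerable. Suppose that $m=1$ and that $F$ is quadratic, with $\nabla F(x)=b+Qx$. Then (2.3) is Horner's scheme:

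$$x_k=(\lambda_kI+\lambda_k\lambda_{k-1}Q+\dots+\lambda_k\cdots\lambda_1Q^{k-1})\,b .$$

The attainable points are dense in the $k$-th Krylov space of $Q$ and $b$, even when the Gauss-Newton iteration is unstable. Our lower bounds therefore need residuals that are not quadratic.

### 2.2 Problems with a Single Observation

When $m=1$, the dual-space sequences depend only on the direction of $\nabla F$. We may thus design a convex potential first and convert it into a residual afterwards. Reductions to one equation are also used by Yudin and Gasnikov (2026). The following version controls the parameter in (2.2).

**Lemma 2.1** *Let $V$ be convex, with a bounded and $\beta$-Lipschitz gradient, and suppose that $x_*+\nabla V(x_*)=0$. For every $\theta>\beta$, there is a scalar residual $F$ with the following properties.*

1. *At every point, $\nabla F$ is a positive multiple of $\nabla V$.*
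2. *The function $f$ is $1$-strongly convex, has a $(1+\theta)$-Lipschitz gradient, and is minimized at $x_*$.*
3. *Condition (2.2) holds, and $L\|x_*\|\le1$.*

**Proof.** We may assume that $V(x_*)=0$. Let $\Gamma$ bound $\|\nabla V\|$. For $C>0$, put $F=\varphi\circ V$, where

$$\varphi(u)=Ce^{u/C^2}\quad(u\le0),\qquad \varphi(u)=\sqrt{C^2+2u}\quad(u\ge0).$$

Then $0<\varphi'\le1/C$, which proves the first property. Moreover, $\varphi'$ is $C^{-3}$-Lipschitz, so we may take $L=\beta/C+\Gamma^2/C^3$. Since $F(x_*)=C$, the third property holds for large $C$.

The derivative of $\frac12\varphi^2$ is $\min\{1,e^{2u/C^2}\}$. It is positive, nondecreasing, at most one and $2C^{-2}$-Lipschitz. Hence $\frac12F^2$ is convex, and its gradient has Lipschitz constant $\beta+2\Gamma^2/C^2$, which is at most $\theta$ for large $C$. Finally, $\nabla f(x_*)=x_*+\nabla V(x_*)=0$. □

### 2.3 A Strongly Convex Example

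We now build a potential for which each outer iteration can remove the error in at most one coordinate. Write $x=(s,y)$, where $s$ is a scalar and $y=(y_1,y_2,\dots)$ belongs to $\mathbb R^{n-1}$ or to $\ell^2$. Choose weights $w_i>0$ with finite sum $W$, and numbers $0<\rho\le1$ and $\beta>\rho$. Set

$$D=\frac{4(1+\beta)}{\beta-\rho}\,W,\qquad t_1=D-W,\qquad t_{i+1}=t_i-\Big(1+\frac1\beta\Big)w_i .$$

Every threshold $t_i$ is at least $D-(2+1/\beta)W$. Since $(\beta-\rho)D\ge(3+2\beta+2\rho)W$, it follows that

$$\beta\Big(t_i-\frac{2W}{\beta}\Big)\ge\rho\,(D+2W)>0 . \tag{2.4}$$

We also have $D\ge4(1+1/\beta)W$.

With $c_i(s)=\max\{0,t_i-s\}$, define

$$g(s,y)=\sum_i w_i\big(|y_i+c_i(s)|+c_i(s)\big)=\sum_iw_i\max\{-y_i,\ y_i+2c_i(s)\}.$$

This function is convex, nonnegative and Lipschitz continuous. For fixed $y$, it is nonincreasing and $2W$-Lipschitz in $s$. We smooth it by infimal convolution, a standard device in lower bounds (see Guzmán and Nemirovski 2015), and put

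$$V(x)=-Ds+\min_{\widehat x}\Big\{g(\widehat x)+\frac\beta2\|\widehat x-x\|^2\Big\}. \tag{2.5}$$

Let $\widehat x=(\widehat s,\widehat y)$ be the minimizer. The minimum value is a convex function of $x$ with the $\beta$-Lipschitz gradient $\beta(x-\widehat x)$ (Moreau 1965).

Write $\nabla V(x)=(-\sigma,v)$. Optimality of $\widehat s$ gives

$$s\le\widehat s\le s+2W/\beta,\qquad D\le\sigma\le D+2W. \tag{2.6}$$

For fixed $\widehat s$, the minimization in $\widehat y$ is separable, and it gives

$$v_i=\text{the projection of }\ \beta\big(y_i+c_i(\widehat s)\big)\ \text{ onto }[-w_i,w_i]. \tag{2.7}$$

In particular, $\nabla V$ is bounded. The function $g$ attains its minimum value zero at $x_*=(D,0)$, so $\nabla V(x_*)=-x_*$. Lemma 2.1 therefore applies.

**Lemma 2.2** *Let $x_0=0$, let each $x_{k+1}$ be a multiple of $\nabla V(x_k)$, and write $\nabla V(x_k)=(-\sigma_k,v^k)$. There are index sets $\emptyset=I_0\subseteq I_1\subseteq\cdots$ with $|I_k|\le k$ such that*

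$$|v_i^k|\ge\rho^kw_i\quad\text{for all } i\notin I_k,\qquad\text{and}\qquad \|x_{k+1}-x_*\|\ge\tfrac12\|v^k\|. \tag{2.8}$$

*Moreover, $I_k=I_{k-1}$ whenever the first component of $x_k$ is at least $t_1$.*

**Proof.** Let $k\ge1$ and $x_k=(s,y)$. Since $x_k$ is a multiple of $(-\sigma_{k-1},v^{k-1})$,

$$|y_i|=\frac{|s|\,|v_i^{k-1}|}{\sigma_{k-1}}\le\frac{w_i|s|}{D}. \tag{2.9}$$

For each index $i$, we distinguish three cases.

Suppose first that $\widehat s\ge t_i$. Then $c_i(\widehat s)=0$. By (2.4) and (2.6), $\beta s\ge\rho\sigma_{k-1}$. Equations (2.7) and (2.9) give

$$|v_i^k|\ge\min\{w_i,\rho|v_i^{k-1}|\}=\rho|v_i^{k-1}| .$$

Suppose next that $\widehat s\le t_{i+1}$, so that $s\le D$. We claim that $c_i(\widehat s)-|y_i|\ge w_i/\beta$. If $s\ge-D$, this follows from $c_i(\widehat s)\ge(1+1/\beta)w_i$ and $|y_i|\le w_i$. If $s<-D$, then (2.4) and (2.6) give $c_i(\widehat s)\ge|s|$, and hence

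$$c_i(\widehat s)-|y_i|\ge|s|\,(1-w_i/D)\ge D-w_i\ge w_i/\beta .$$

The claim and (2.7) show that $v_i^k=w_i$.

The remaining case is $t_{i+1}<\widehat s<t_i$. It occurs for at most one index, and for none if $s\ge t_1$. We obtain $I_k$ by adding this index, if it exists, to $I_{k-1}$.

At $x_0=0$, relations (2.4) and (2.6) put every index in the second case, so $v_i^0=w_i$. The first part of (2.8) now follows by induction.

Finally, the distance from $x_*$ to the line spanned by $(-\sigma_k,v^k)$ is

$$\frac{D\|v^k\|}{\sqrt{\sigma_k^2+\|v^k\|^2}} .$$

The denominator is at most $D+3W\le2D$, which proves the second part. □

### 2.4 Convergence Properties

Two choices of weights give our first lower bound.

**Theorem 2.3** *Let $\theta>0$, and let $0<\rho\le1$ with $\rho<\theta$.*

*(i) For every $n\ge2$, there is a problem (2.1) on $\mathbb R^n$ with $m=1$ such that $f$ is $1$-strongly convex with a $(1+\theta)$-Lipschitz gradient, the minimizer $x_*\neq0$ satisfies (2.2) and $L\|x_*\|\le1$, and every dual-space sequence satisfies*

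$$\|x_k-x_*\|\ \ge\ \frac{\theta-\rho}{16(1+\theta)}\ \frac{\sqrt{n-k}}{n}\ \rho^k\,\|x_0-x_*\|,\qquad 0\le k\le n. \tag{2.10}$$

*(ii) If $\theta>1$, there is a problem on $\ell^2$, with $m=1$ and the same properties of $f$ and $x_*$, for which no dual-space sequence reaches $x_*$ or converges to it.*

**Proof.** Take $\beta=(\rho+\theta)/2$ and apply Lemma 2.1 to (2.5). The resulting dual-space sequences are exactly those of Lemma 2.2.

For (i), take $w_1=\dots=w_{n-1}=1$. For $1\le k\le n$, at least $n-k$ indices lie outside $I_{k-1}$. Thus (2.8) gives

$$\|x_k-x_*\|\ge\tfrac12\rho^{k-1}\sqrt{n-k}.$$

Since $\|x_*\|=D\le8(1+\theta)n/(\theta-\rho)$, this proves (2.10). The case $k=0$ is immediate.

For (ii), take $\rho=1$ and $w_i=2^{-i}$. Each $I_k$ is finite, so (2.8) shows that $x_{k+1}\ne x_*$. Suppose that $x_k\to x_*$. The first component of $x_k$ then eventually exceeds $t_1<D$, so the sets $I_k$ are eventually constant. For an index $i$ outside their union, (2.8) gives $\|x_{k+1}-x_*\|\ge w_i/2$ for all $k$, a contradiction. □

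If $\theta>1$, we may take $\rho=1$. The relative error is then at least a multiple of $n^{-1/2}$ during the first $n/2$ iterations. If $n$ is large compared with $\epsilon^{-2}$, we apply the theorem in a dimension equal to a small multiple of $\epsilon^{-2}$ and add variables on which $F$ does not depend. This gives the bound $\Omega(\min\{n,\epsilon^{-2}\})$.

On the same problems, steepest descent with stepsize $1/(1+\theta)$ multiplies the error by at most $\theta/(1+\theta)$ at each iteration. Its next iterate lies in the span of $x_k$ and $H(x_k)^T$, so one additional direction removes the difficulty.

Theorem 2.3 still allows some iterate to be nearly stationary after a dimension-independent number of steps. The next result excludes even this, at the price of nonconvexity and of a larger $\theta$.

**Theorem 2.4** *There are absolute constants $c,C>0$ and $n_0$ with the following property. For every $n\ge n_0$, there is a residual $F:\mathbb R^n\to\mathbb R$ such that $|F|\le C$, both $\nabla F$ and $\nabla f$ are $C$-Lipschitz, and every dual-space sequence satisfies*

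$$\|\nabla f(x_k)\|\ge c\qquad\text{for all } k\le e^{cn}. \tag{2.11}$$

*On $\ell^2$, there is a residual with the same bounds for which every dual-space sequence satisfies $\|\nabla f(x_k)\|\ge c$ for all $k$.*

The proof is given in the appendix. These problems have parameter $\theta=C^2$ at every stationary point. Since $0\le f$ and $f(0)\le C^2/2$, steepest descent with stepsize $1/C$ reaches $\|\nabla f\|\le\epsilon$ on them within $\lceil C^3\epsilon^{-2}\rceil$ iterations, in every dimension. By contrast, no method of the form (2.3) can guarantee $\liminf_k\|\nabla f(x_k)\|=0$ in Hilbert space. In $\mathbb R^n$, none has a worst-case iteration bound polynomial in $n$ and $1/\epsilon$.

## 3 A Trust Region for the Multiplier

We now show that the threshold and the rate in Theorem 2.3 cannot be improved. Write $F_k=F(x_k)$ and $H_k=H(x_k)$. The dual function of the problem linearized at $x_k$ is

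$$q_k(\lambda)=-\tfrac12\lambda^T(H_kH_k^T+I_m)\lambda+\lambda^T(H_kx_k-F_k).$$

We maximize it over a fixed ball.

**Algorithm 3.1: Gauss-Newton with a trust region for the multiplier**

> Choose $x_0$ and $\tau\in(0,1)$, and set $\Delta=\tau/L$. For $k=0,1,\dots$:
>
> 1. Compute the maximizer $\lambda_{k+1}$ of $q_k(\lambda)$ subject to $\|\lambda\|\le\Delta$.
> 2. Set $x_{k+1}=H_k^T\lambda_{k+1}$.

Step 1 is an $m$-dimensional trust-region subproblem with the PSAS matrix. Its solution gives a Gauss-Newton step in which $R$ is multiplied by a scalar not smaller than one. The algorithm is thus an iteratively regularized Gauss-Newton method (Bakushinskii 1992) with a particular choice of parameter.

The ingredients of its analysis are known. The condition $\theta<1$ is the analogue of the source condition of Engl, Kunisch and Neubauer (1989). Ramlau (2003) and Wang, Anzengruber, Ramlau and Han (2014) obtain global minimization under related smallness conditions, using gradient steps and continuation. The model bound (3.3) below is that of prox-linear methods (Drusvyatskiy and Paquette 2019). What we need here is a global result without damping or a proximal term, since either would destroy the form (2.3).

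**Theorem 3.1** *Suppose that $x_*$ is a stationary point satisfying (2.2), and that $\theta\le\tau<1$. Then $x_*$ is the unique global minimizer of $f$. For every $x_0$, the errors $e_k=x_k-x_*$ of Algorithm 3.1 satisfy*

$$\|e_k\|\le\frac{\sqrt2}{1-\tau}\,\tau^{k/2}\,\|e_0\| \tag{3.1}$$

*and*

$$\|e_{k+1}\|\le\Big(\theta+\frac L4\|e_k\|\Big)\|e_k\| . \tag{3.2}$$

**Proof.** Let $\mathcal L(x,\lambda)=\frac12\|x\|^2-\lambda^TF(x)-\frac12\|\lambda\|^2$. Let $\mathcal L_k$ be the same function with $F$ replaced by its linearization at $x_k$. Denote by $\phi(x)$ and $\phi_k(x)$ their maxima over $\|\lambda\|\le\Delta$. For such $\lambda$,

$$|\mathcal L(x,\lambda)-\mathcal L_k(x,\lambda)|\le\frac\tau2\|x-x_k\|^2, \tag{3.3}$$

and the same bound holds for $|\phi-\phi_k|$.

Put $\lambda_*=-F(x_*)$ and $f_*=f(x_*)$. Then $\|\lambda_*\|\le\Delta$ and $x_*=H(x_*)^T\lambda_*$. Linearizing at $x_*$ gives

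$$f(x)\ge\phi(x)\ge\mathcal L(x,\lambda_*)\ge f_*+\frac{1-\tau}2\|x-x_*\|^2, \tag{3.4}$$

with equality throughout at $x_*$. This proves the first assertion.

We have $\mathcal L_k(x,\lambda)=q_k(\lambda)+\frac12\|x-H_k^T\lambda\|^2$. The concave functions $q_k$ and $\mathcal L_k(x_{k+1},\cdot)$ therefore have the same gradient at $\lambda_{k+1}$, so this point maximizes both over the ball. Writing $q=q_k(\lambda_{k+1})$, we obtain

$$\phi_k(x_{k+1})=q,\qquad \phi_k(x)\ge q+\tfrac12\|x-x_{k+1}\|^2\quad\text{for all }x.$$

Let $\delta=\|x_{k+1}-x_k\|$. Using (3.3) at $x_{k+1}$, $x_k$ and $x_*$ gives

$$\phi(x_{k+1})\le q+\frac\tau2\delta^2,\qquad q\le\phi(x_k)-\frac12\delta^2,\qquad q\le f_*+\frac\tau2\|e_k\|^2-\frac12\|e_{k+1}\|^2. \tag{3.5}$$

Adding these inequalities with weights $1$, $\tau$ and $1-\tau$ yields

$$Z_{k+1}\le\tau Z_k,\qquad\text{where}\quad Z_k=\phi(x_k)-f_*+\frac{1-\tau}2\|e_k\|^2 .$$

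By (3.4), $(1-\tau)\|e_k\|^2\le Z_k\le2(\phi(x_k)-f_*)$.

To bound $Z_1$, add the first and third inequalities of (3.5) for $k=0$. Since $\delta\le\|e_0\|+\|e_1\|$ and $\tau(a+b)^2-b^2\le\tau a^2/(1-\tau)$ for all real $a,b$, we obtain

$$\phi(x_1)-f_*\le\frac{\tau}{1-\tau}\|e_0\|^2 .$$

Hence $(1-\tau)\|e_k\|^2\le\tau^{k-1}Z_1\le2\tau^k\|e_0\|^2/(1-\tau)$ for $k\ge1$, which proves (3.1).

For (3.2), put $u=\lambda_{k+1}-\lambda_*$ and $\eta=F_k-H_ke_k-F(x_*)$, so that $\|\eta\|\le\frac L2\|e_k\|^2$. The optimality condition for $\lambda_{k+1}$, tested against $\lambda_*$, reads

$$u^T(u+H_ke_{k+1}+\eta)\le0.$$

Since $e_{k+1}=H_k^Tu+(H_k-H(x_*))^T\lambda_*$, it follows that

$$\|e_{k+1}\|^2\le-\|u\|^2+\|u\|\|\eta\|+\theta\|e_k\|\|e_{k+1}\|\le\tfrac14\|\eta\|^2+\theta\|e_k\|\|e_{k+1}\| .$$

Therefore $\|e_{k+1}\|\le\theta\|e_k\|+\frac12\|\eta\|$, which gives (3.2). □

We can now identify the optimal convergence factor. Define

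$$\mathcal E_k(\theta)=\sup\ \inf\ \frac{\|x_k-x_*\|}{\|x_0-x_*\|}.$$

The supremum is over all finite-dimensional problems (2.1) and stationary points satisfying (2.2) and $0<L\|x_*\|\le1$. The infimum is over their dual-space sequences.

**Corollary 3.2** *For every $\theta>0$,*

$$\lim_{k\to\infty}\mathcal E_k(\theta)^{1/k}=\min\{\theta,1\}.$$

*For $\theta<1$, this factor is attained by Algorithm 3.1 with $x_0=0$ and any fixed $\tau\in[\theta,1)$.*

**Proof.** For the lower bound, use (2.10) with $n=2k$, let $k\to\infty$, and then let $\rho$ increase to $\min\{\theta,1\}$.

The zero sequence shows that $\mathcal E_k(\theta)\le1$. If $\theta<1$, then (3.2) gives

$$\|e_k\|\le\theta^k\|e_0\|\exp\Big(\frac{L}{4\theta}\sum_{j\ge0}\|e_j\|\Big).$$

By (3.1) and $L\|e_0\|\le1$, the exponential is bounded in terms of $\theta$ and $\tau$ alone. □

## 4 Conclusions

For a linear residual, restricting the solution to $x_b+\operatorname{range}(BH^T)$ loses nothing. We have examined the cost of imposing this restriction at every outer iteration of a nonlinear problem, starting from the background.

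If $\theta<1$, a trust region on the multiplier gives global convergence with the best factor that the restriction allows. If $\theta>1$, the worst-case iteration count depends on the primal dimension, even for strongly convex problems with one observation. For large $\theta$ and nonconvex problems, the dependence is exponential at a fixed tolerance. Since the inner problems in these examples are one-dimensional, better dual preconditioners cannot help. The iterate must be allowed to leave the restricted space, as it does in augmented RPCG.

Several questions remain open. The constants in Theorem 2.4 are far from practical values, and we do not know whether an exponential bound holds for every $\theta>1$, or for convex $f$. We have no matching upper bound above the threshold. Our proofs also do not cover iterates that combine the rows of several past Jacobians.

## Appendix: Proof of Theorem 2.4

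We construct a set $S$, made of lines through the origin, which dual-space sequences can only traverse slowly and on which $\|\nabla f\|$ is bounded below. Most of $S$ is the cone over a very long curve.

Cones over long paths were used by Lin and Sternfeld (1985) to build Lipschitz maps without approximate fixed points. Exponentially long paths also underlie the fixed-point lower bounds of Hirsch, Papadimitriou and Vavasis (1989). The additional difficulty here is that the map must be a gradient. We handle it with oscillations of zero mean, an elementary form of convex integration (Gromov 1986).

Throughout the proof, bounds and constants are absolute. In particular, they do not depend on the measure $\nu$ or the length $T$ chosen in Step 1. We fix a smooth nondecreasing function $\zeta$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$, and write $r_\pm=\max\{\pm r,0\}$.

We use the following extension theorem (Wells 1973, Le Gruyer 2009). Let $U$ and $\Phi$ be a scalar function and a vector field on a subset of a Hilbert space. Suppose that all $x,x'$ in the subset satisfy

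$$\|\Phi(x')-\Phi(x)\|\le\Lambda\|x'-x\|,\qquad |U(x')-U(x)-\langle\Phi(x),x'-x\rangle|\le\Lambda\|x'-x\|^2. \tag{A.1}$$

Then $U$ has a differentiable extension to the whole space whose gradient extends $\Phi$ and is Lipschitz, with constant at most an absolute multiple of $\Lambda$.

**Step 1: a long curve.** Let $\nu$ be a probability measure on $[0.99,1]$. In $\mathcal Z=\mathbb R\oplus L^2(\nu;\mathbb R^2)$, consider

$$\gamma(t)=\Big(\sqrt{2/3},\ \ \omega\mapsto\sqrt{1/3}\,(\cos\omega t,\sin\omega t)\Big).$$

Then $\|\gamma\|=1$, $\frac12\le\|\gamma'\|\le1$ and $\langle\gamma(t),\gamma(t')\rangle=\kappa(t-t')$, where

$$\kappa(t)=\tfrac23+\tfrac13\widehat\nu(t)\in[\tfrac13,1],\qquad \widehat\nu(t)=\int\cos\omega t\,d\nu(\omega).$$

We choose $\nu$ and $T$ so that, for a constant $c_0>0$,

$$1-\kappa(t)\ge c_0\min\{1,t^2\}\qquad\text{for }|t|\le T+10. \tag{A.2}$$

For $|t|\le1$, this holds for any $\nu$, because $1-\cos\omega t\ge t^2/3$.

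If $\nu$ is uniform, then $|\widehat\nu(t)|\le|\sin(t/200)/(t/200)|\le1-2\eta$ for $|t|\ge1$, where $\eta>0$ is a constant. Thus (A.2) holds with $T=\infty$, and $\mathcal Z$ is isometric to $\ell^2$.

For the finite-dimensional case, let $\nu$ be the empirical measure of $d$ independent uniform samples, and put $T=e^{d\eta^2/16}$. For fixed $t\ge1$, Hoeffding's inequality bounds the probability that $\widehat\nu(t)>1-3\eta/2$ by $e^{-d\eta^2/8}$. Take a union bound over a grid of mesh $\eta/2$ in $[1,T+10]$. Since $\widehat\nu$ is $1$-Lipschitz, for large $d$ some sample of distinct points satisfies $\widehat\nu\le1-\eta$ on this whole interval. This gives (A.2) with $\dim\mathcal Z=2d+1$.

**Step 2: oscillations of zero mean.** Let $\psi=\kappa'/\kappa$. Then $|\psi|\le1$, and the first three derivatives of $\psi$ are bounded. For $|r|\le10$, we have $|3\kappa'(r)+\sin r|\le0.11$. On this interval, therefore, $\psi\ge0.1$ where $\sin r\le-\frac12$, and $\psi\le-0.1$ where $\sin r\ge\frac12$.

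For $z\in[0,1]$, let $J_z=[12z-10,\,12z-2]$. Its length is $8>2\pi$, so $\int_{J_z}\psi_+^4$ and $\int_{J_z}\psi_-^4$ are bounded away from zero. Define

$$\mu_z(r)=1+\frac{8-\int_{J_z}\psi}{\int_{J_z}\psi_+^4}\,\psi_+(r)^3+\frac{8}{\int_{J_z}\psi_-^4}\,\psi_-(r)^3 .$$

Then $\mu_z\ge1$ and $\int_{J_z}\psi\mu_z=0$. Moreover, $\mu$ is $C^2$ in $(z,r)$, and it is bounded together with its derivatives up to order two.

For $\xi\in[0,1]$, define $Q(z,\xi)\in J_z$ by

$$\int_{12z-10}^{Q(z,\xi)}\mu_z=\xi\int_{J_z}\mu_z .$$

By implicit differentiation, $Q$ is $C^2$ with bounded derivatives. A change of variables gives

$$\int_0^1\psi(Q(z,\xi))\,d\xi=0. \tag{A.3}$$

For $u\in\mathbb R$ and $t\ge0$, put

$$\alpha(u,t)=Q\big(\zeta(u),\operatorname{dist}(t,2\mathbb Z)\big),\qquad p(u,t)=(t+\alpha)\,\zeta(t+\alpha).$$

The function $p$ is Lipschitz, and $p_u$ and $p_{uu}$ are continuous and bounded. Since $J_0=[-10,-2]$ and $J_1=[2,10]$,

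$$0\le p\le t+10,\qquad p\le(t-2)_+\ \text{ if }u\le0,\qquad p\ge t+2\ \text{ if }u\ge1 . \tag{A.4}$$

Now let

$$E(u,t)=\int_0^t\psi\big(p(u,r)-r\big)\,dr .$$

For $r\ge11$, we have $p(u,r)-r=\alpha(u,r)$. By (A.3), each interval $[j,j+1]$ with integer $j\ge11$ then contributes zero, for every $u$. So $E(u,t)$ is an integral over a set of length at most $12$ which does not depend on $u$. Consequently $|E|\le12$, and $E_u$, $E_{uu}$, $E_t$ and $E_{ut}$ are bounded uniformly in $t$.

Fix a constant $M\ge1+\sup|E_u|$. For $s>0$, the equation

$$\ln s=Mu+E(u,t)$$

has a unique solution $u=u(s,t)$. It is $C^1$, with

$$u_s=\frac1{s(M+E_u)},\qquad u_t=-\frac{\psi(p-t)}{M+E_u}. \tag{A.5}$$

For $s\le0$, set $u=-\infty$ and interpret functions of $u$ by their limits. From now on, $p$ stands for $p(u(s,t),t)$.

**Step 3: the potential and its gradient on $S$.** Let

$$\Omega(u)=\int_{-\infty}^u\zeta(2+r)\,\zeta(2-r)\,dr,$$

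so that $\Omega'=1$ on $[-1,1]$ and $\Omega'=0$ outside $(-2,2)$. For a constant $K>0$ chosen below, define

$$a(s,t)=\frac{K\,\Omega'(u)}{s\,(M+E_u)\,\kappa(p-t)},\qquad h(s,t)=e^s\,\zeta\big(-u-2\zeta(t-1)\big),$$

with $a=0$ for $s\le0$.

If $s\le e^{-3M-12}$, then $u\le-3$, so $a=0$ and $h=e^s$. If $s\ge e^{2M+12}$, then $u\ge2$, so $a=h=0$. It follows that $a$, $a\gamma(p)$ and $h$ are bounded and Lipschitz in $(s,t)$. Since $E(u,0)=0$, the function $h_0(s)=h(s,0)$ is smooth, with bounded first and second derivatives.

Fix a smooth bounded function $\chi$ with $\chi(b)=b$ for $|b|\le2$, with $|\chi'|\le1$, and with $\chi''$ bounded. Where $|u|\le1$, we have $s\le e^{M+12}$ and $a\ge K/(2Ms)$. Since $h$ does not depend on $K$, we can choose $K$ so that

$$a\ge s+1+\sup|\chi|\,\sup|h_0'|\qquad\text{whenever }|u|\le1. \tag{A.6}$$

In $\mathcal Z\oplus\mathbb R$, let $S=S_1\cup S_2$, where

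$$S_1=\{(s\gamma(t),0):s\in\mathbb R,\ 0\le t\le T\},\qquad S_2=\{(s\gamma(0),b):s,b\in\mathbb R\}.$$

By (A.2) and $\kappa>0$, a nonzero point of $S_1$ determines $(s,t)$. On $S_1$, define

$$U=K\Omega(u),\qquad \Phi=\big(a\gamma(p),\ h\big).$$

On $S_2$, with $u$, $a$ and $p$ evaluated at $(s,0)$, define

$$U=K\Omega(u)+\chi(b)h_0(s),\qquad \Phi=\big(a\gamma(p)+\chi(b)h_0'(s)\gamma(0),\ \chi'(b)h_0(s)\big).$$

The two definitions agree on $S_1\cap S_2$, and their values at the origin do not depend on $t$. Both $U$ and $\Phi$ are bounded.

By (A.5),

$$\langle a\gamma(p),\gamma(t)\rangle=K\Omega'(u)\,u_s,\qquad \langle a\gamma(p),s\gamma'(t)\rangle=-as\,\kappa'(p-t)=K\Omega'(u)\,u_t .$$

Hence $dU=\langle\Phi,dx\rangle$ along every arc of $S$ on which only one of $s,t,b$ varies. Along these arcs, $\Phi$ is Lipschitz with respect to arc length. For the $t$-arcs, this holds because their speed is at least $|s|/2$ and $\Phi$ does not depend on $t$ when $s\le e^{-3M-12}$.

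**Step 4: extension.** We claim that any $x,x'\in S$ can be joined by such arcs with total length at most a constant times $\|x-x'\|$. For two points of $S_1$,

$$\|x-x'\|^2=s^2+s'^2-2ss'\kappa(t-t').$$

If $ss'\le0$ or $|t-t'|\ge1$, this is at least $c_0(s^2+s'^2)$, and we pass through the origin. Otherwise it is at least

$$(s-s')^2+2c_0\min\{s^2,s'^2\}(t-t')^2,$$

and we use the $t$-arc at the smaller value of $|s|$ together with a radial segment. Two points of $S_2$ are joined by two orthogonal segments. A point of $S_1$ is joined to $(s'\gamma(0),b)$ through $(s'\gamma(0),0)$, the last segment being orthogonal to $\mathcal Z$. This proves the claim.

Integrating along these paths gives (A.1) on $S$, with a constant $\Lambda$. Next, set $U=0$ and $\Phi=0$ at all points whose distance to $S$ is at least one. Since $U$ and $\Phi$ are bounded on $S$, (A.1) holds on the enlarged set with a larger constant.

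The extension theorem now provides a function $U$ on $\mathcal Z\oplus\mathbb R$ with a Lipschitz gradient, such that $\nabla U=\Phi$ on $S$. Every point is within distance one of the enlarged set, so $U$ and $\nabla U$ are bounded. Put

$$F=\sqrt{2(C_1-U)},\qquad C_1=1+\sup|U| .$$

Then $F$ is bounded, $F\ge\sqrt2$, and $\nabla F=-\nabla U/F$ is Lipschitz. Also $f=\frac12\|x\|^2+C_1-U$ has a Lipschitz gradient, and $\nabla f(x)=x-\Phi(x)$ on $S$.

**Step 5: the gradient is bounded below on $S$.** On $S_1$, we have $\nabla f=(s\gamma(t)-a\gamma(p),\,-h)$. Four cases cover all possibilities.

- If $u\le-3$, then $a=0$ and $h=e^s$. So $\|\nabla f\|^2=s^2+e^{2s}$, which is bounded away from zero.
- If $-3\le u\le-1$ and $t\le1$, then $h=e^s\ge1$.
- If $|u|\le1$, then $\|\nabla f\|\ge a-s\ge1$ by (A.6).
- If $u\ge1$, or if $-3\le u\le-1$ and $t\ge1$, then $|p-t|\ge1$ by (A.4). By (A.2), the distance from $s\gamma(t)$ to the line spanned by $\gamma(p)$ is $s\sqrt{1-\kappa(p-t)^2}\ge e^{-3M-12}\sqrt{c_0}$.

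On $S_2$, the case $|u|\le1$ is again covered by (A.6). If $u\ge1$, then $h_0=h_0'=0$ and the last argument above applies.

It remains to consider $u\le-1$ on $S_2$. Here $s\le1/e$, $p=0$ and $h_0=h_0'=e^s\le\frac32$. The components of $\nabla f$ in the plane $S_2$ are

$$r_1=s-a-\chi(b)e^s,\qquad r_2=b-\chi'(b)e^s .$$

Suppose that $|r_2|\le\frac14$. Then $|b|\le2$, so $\chi(b)=b\ge e^s-\frac14$. Since $a\ge0$ and $e^{2s}-s\ge\frac12$ for all $s$,

$$r_1\le s-e^{2s}+\tfrac14e^s\le-\tfrac12+\tfrac38=-\tfrac18 .$$

Thus $\|\nabla f\|$ is bounded below on $S$ by a positive constant.

**Step 6: dual-space sequences remain in $S$.** For $r\ge0$, let

$$S(r)=S_2\cup\{(s\gamma(t),0):s\in\mathbb R,\ 0\le t\le r\}.$$

We show that $\Phi$ maps $S(r)$ into $S(r+10)$ whenever $r\le T$.

Consider first a point of $S_1\cap S(r)$. If $h=0$, then $\Phi=(a\gamma(p),0)$ with $p\le r+10$. If $h\ne0$, then $u<0$, and either $t\le2$ or $u<-2$. In the first case $p=0$, and in the second $a=0$. In both, $\Phi\in S_2$.

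Consider next a point of $S_2$. If $u\le0$, then $p=0$ and $\Phi\in S_2$. If $u>0$, then $h_0=h_0'=0$, so $\Phi=(a\gamma(p),0)$ with $p\le10$.

Each $S(r)$ is a union of lines through the origin, and $x_{k+1}$ is a multiple of $\nabla U(x_k)$. By induction, every dual-space sequence satisfies $x_k\in S(10k)\subseteq S$ as long as $10k\le T$. Step 5 bounds its gradient below for all these $k$.

The uniform measure, with $T=\infty$, gives the statement on $\ell^2$. The empirical measure, with $d=\lfloor n/2\rfloor-1$ and $T=e^{d\eta^2/16}$, gives (2.11), after adding one unused variable if $n$ is odd. □
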